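\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\co}{\operatorname{co}}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf The Constrained Fermat-Torricelli-Weber Problem in Real Hilbert Spaces: $\Theta(\log(1/\varepsilon))$ Projections Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract} The constrained Fermat-Torricelli-Weber problem asks for a point of a closed convex set $C$ whose weighted sum of distances to $m$ anchors is least. S.~D.~Nguyen proved that the projected Weiszfeld algorithm converges in a real Hilbert space if no iterate is an anchor. He gave no rate, and the hypothesis can fail for all distant starting points. In Section 2 we show that the nearly optimal points of a smoothed problem lie close to an easily computed line. In Section 3 we combine projected Weiszfeld steps with a bisection along this line. The resulting deterministic algorithm converges from every feasible starting point at a universal linear rate. It attains relative error $\varepsilon$ with $O(\log(1/\varepsilon))$ projections onto $C$ and $O(m\log(1/\varepsilon))$ vector operations, with constants independent of the space, the set, the anchors and the weights. The number of projections is optimal: in dimension at least three, for any fixed anchors that do not all coincide, every deterministic method needs $\Omega(\log(1/\varepsilon))$ projections for some polytope $C$.

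\medskip
\noindent{\bf Key Words} Fermat-Weber problem in Hilbert spaces $\cdot$ Closed convex constraint $\cdot$ Weiszfeld's method $\cdot$ Linear convergence $\cdot$ Projection complexity
\end{quote}

\section{Introduction and Preliminary}

The search for a point with the least total distance to three given points goes back to Fermat and Torricelli. Weber's version, with weights and any number of points, became the basic model of location theory. Given anchors $a_1,\dots,a_m$ and positive weights $w_1,\dots,w_m$, one minimizes
\[
f(x)=\sum_{i=1}^m w_i\|x-a_i\|.
\]
The classical method, due to Weiszfeld \cite{Weiszfeld}, iterates the mapping
\[
T(x)=\Big(\sum_{i=1}^m\frac{w_i}{\|x-a_i\|}\Big)^{-1}\sum_{i=1}^m\frac{w_ia_i}{\|x-a_i\|},
\qquad T(a_j)=a_j .
\]
Kuhn \cite{Kuhn} proved convergence in $\R^n$ when the iterates avoid the anchors, and Vardi and Zhang \cite{VZ} changed the step at an anchor to remove this condition. Katz \cite{Katz} found the local rates, which can be sublinear. Beck and Sabach \cite{BS} obtained a global $O(1/k)$ bound, and an $O(1/k^2)$ bound for an accelerated variant, with constants depending on the data. Cohen, Lee, Miller, Pachocki and Sidford \cite{CLMPS} gave a randomized interior point method that attains relative error $\varepsilon$ in time $O(mn\log^3(1/\varepsilon))$. These results concern the problem without constraints.

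Our subject is the problem
\[
f^*=\min\{f(x)\mid x\in C\},\tag{FTW}
\]
where $C$ is a nonempty closed convex subset of a real Hilbert space $H$, available through its metric projection $\Pi_C$. Torres \cite{Torres} studied a projected form of the Vardi-Zhang iteration in $\R^n$ and proved that its limit is optimal under additional hypotheses. Nguyen \cite{Nguyen} proved that, for non-collinear anchors in $H$, the sequence $x_{k+1}=\Pi_C(T(x_k))$ converges in norm to the solution, provided that no $x_k$ is an anchor. In the presence of a constraint this proviso is a serious one.

\begin{Example}\rm
In $\R^2$ take $C=[0,\infty)^2$, the anchors $(0,0)$, $(1,1)$, $(-10,-5)$, and the weights $\frac15,\frac35,\frac15$. The solution is $(1,1)$, since this anchor has more than half of the weight. As $\|x\|\to\infty$, the point $T(x)$ tends to the centroid $(-\frac75,-\frac25)$. So every starting point outside a bounded set is sent to the anchor $(0,0)$, where the iteration stays.
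\end{Example}

For a general set $C$, smoothing and accelerated projected gradient steps \cite{Nesterov} give relative error $\varepsilon$ with $O(1/\varepsilon)$ projections. We know of no better published bound that is independent of the dimension and of the data. Cutting plane methods depend logarithmically on $1/\varepsilon$ but polynomially on the dimension. The recent coresets of \cite{CKP} reduce the number of anchors in constrained problems, and leave a constrained problem to be solved.

We determine the order of the number of projections.
\begin{itemize}
\item Theorem \ref{main} gives a Weiszfeld-type algorithm whose iterates satisfy
\[
f(x_k)-f^*\le 103\,q^kf(x_0)
\]
for every $x_0\in C$, where $q<1$ is an absolute constant. The first $k$ iterations use at most $29k$ projections. Iterates may land on anchors. Under the non-collinearity assumption of \cite{Nguyen}, they converge linearly in norm.
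\item Theorem \ref{lower} shows that no deterministic method converges faster than linearly in the number of projections, uniformly in $C$. This holds for every fixed choice of anchors that do not all coincide, as soon as $\dim H\ge3$.
\end{itemize}

Several ingredients come from earlier work. The smoothing is the hyperboloid approximation of \cite{EWW}. The idea that a smoothed Fermat-Weber objective has only one difficult direction, to be handled by a line search while the smoothing is decreased, is from \cite{CLMPS}. We find that direction by the Frequent Directions sketch \cite{Liberty,GP}. The lower bound uses a resisting oracle in the sense of \cite{NY}.

The constraint creates two difficulties. The search line need not stay in $C$. Moreover, a Newton step becomes a projection in a different metric, which already for a rank-one change of metric calls for an inner root search \cite{BF}. We avoid both by bisecting on the sign of one component of a single projected Weiszfeld step, with an estimate that is valid at infeasible points (Lemma \ref{step}). A long bisection certifies that the set of nearly optimal points is short, so the costs of successive bisections telescope (Lemma \ref{bisect}).

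Throughout, the weights are normalized by $\sum_iw_i=1$, and $\bar a=\sum_iw_ia_i$. The anchors may be collinear or repeated unless we say otherwise. An \emph{operation} is an inner product, a linear combination of two vectors, or an arithmetic operation, square root or comparison of real numbers. We write $u\otimes u$ for the operator $h\mapsto\ip uhu$.

\begin{Remark}\label{proj}\rm
We use two standard facts \cite{BC}.
\begin{enumerate}[(a)]
\item A point $p\in C$ equals $\Pi_C(y)$ if and only if $\ip{y-p}{z-p}\le0$ for all $z\in C$. The mapping $\Pi_C$ is nonexpansive.
\item A continuous, convex and coercive function on $H$ attains its minimum on $C$. A point $x\in C$ is a minimizer if and only if some subgradient $u$ at $x$ satisfies $\ip u{z-x}\ge0$ for all $z\in C$.
\end{enumerate}
\end{Remark}

\section{Analysis}

\subsection{The solution and the smoothed problem}

By Remark \ref{proj}, (FTW) has a solution $\bar x$. Let $\sigma^2$ be the sum of all eigenvalues but the largest of $\sum_iw_i(a_i-\bar a)\otimes(a_i-\bar a)$. This is the least value of $\sum_iw_i\dist(a_i,\mathcal L)^2$ over lines $\mathcal L$, and it is positive exactly when the anchors are not collinear. The following lemma is a constrained version of a growth estimate of Minsker and Strawn \cite{MS}.

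\begin{Lemma}\label{growth}
Suppose that the anchors are not collinear, and let $R=\max_i\|\bar x-a_i\|$. For all $z\in C$,
\[
f(z)-f^*\ge\frac{\sigma^2\|z-\bar x\|^2}{2R^2(R+\|z-\bar x\|)} .
\]
In particular, the solution is unique.
\end{Lemma}
\begin{proof}
Let $z\ne\bar x$, and let $\mathcal L$ be the line through $z$ and $\bar x$. Choose subgradients $u_i$ of $\|\cdot-a_i\|$ at $\bar x$ with $\ip{\sum_iw_iu_i}{z-\bar x}\ge0$. Then
\[
f(z)-f^*\ge\sum_iw_i\big(\|z-a_i\|-\ip{u_i}{z-a_i}\big),
\]
and every bracket is nonnegative. If $a_i\notin\mathcal L$, then $u_i=(\bar x-a_i)/\|\bar x-a_i\|$ and the bracket is at least
\[
\frac{\|z-a_i\|^2-\ip{u_i}{z-a_i}^2}{2\|z-a_i\|}
=\frac{\|z-\bar x\|^2\dist(a_i,\mathcal L)^2}{2\|z-a_i\|\,\|\bar x-a_i\|^2}.
\]
The equality comes from computing the area of the triangle $a_i\bar xz$ in two ways. Summing over $i$ gives the claim.
\end{proof}

For $\mu>0$ and $x\in H$, define
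\[
\rho_i(x)=\sqrt{\|x-a_i\|^2+\mu^2},\qquad f_\mu(x)=\sum_iw_i\rho_i(x),\qquad L_\mu(x)=\sum_i\frac{w_i}{\rho_i(x)},
\]
\[
p_i(x)=\frac{w_i}{\rho_i(x)L_\mu(x)},\qquad T_\mu(x)=\sum_ip_i(x)a_i .
\]
We have $\sum_ip_i(x)=1$, $\nabla f_\mu(x)=L_\mu(x)(x-T_\mu(x))$ and $f<f_\mu\le f+\mu$. Let $z_\mu$ minimize $f_\mu$ on $C$. Put $\eta=1/100$ and
\[
g_\mu(x)=f_\mu(x)-f^*,\qquad V(\mu)=g_\mu(z_\mu),\qquad Z_\mu=\{z\in C\mid g_\mu(z)\le(1+\eta)V(\mu)\}.
\]
Then $0<V(\mu)\le\mu$. The error $g_\mu$ is measured from the optimal value of the unsmoothed problem. With this choice, $L_\mu$ is comparable to $V(\mu)/\mu^2$ throughout $Z_\mu$, whatever the position of the anchors.

\begin{Lemma}\label{smooth}
Let $x\in C$, $\mu>0$ and $0<q\le1$. Then:
\begin{enumerate}[i)]
\item $\mu^2L_\mu(x)\le2g_\mu(x)$.
\item $q^2g_\mu(x)\le g_{q\mu}(x)\le g_\mu(x)$ and $q^2V(\mu)\le V(q\mu)\le qV(\mu)$.
\item If $x\in Z_\mu$, then $V(\mu)\le2\mu^2L_\mu(x)$.
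\item If $q\ge(1+\eta)/(1+2\eta)$, then $\diam Z_{q\mu}\le2\diam Z_\mu$.
\end{enumerate}
\end{Lemma}
\begin{proof}
i) Since $\rho_i(x)-\|x-a_i\|\ge\mu^2/(2\rho_i(x))$, we have $g_\mu(x)\ge f_\mu(x)-f(x)\ge\mu^2L_\mu(x)/2$.

ii) The function $f_\mu(x)$ is increasing and concave in $\mu^2$, so
\[
f_\mu(x)\ge f_{q\mu}(x)\ge q^2f_\mu(x)+(1-q^2)f(x).
\]
As $f(x)\ge f^*$, this gives the bounds on $g_{q\mu}$ and the lower bound on $V(q\mu)$. Next, $\rho_i(x)$ is the norm of $(x-a_i,\mu)$ in $H\times\R$, so $f_\mu(x)$ is jointly convex in $(x,\mu)$. Hence $g_{q\mu}(qz_\mu+(1-q)\bar x)\le qV(\mu)$.

iii) By ii) and the inequality $\sqrt{\rho^2+3\mu^2}\le\rho+3\mu^2/(2\rho)$,
\[
2V(\mu)\le V(2\mu)\le g_{2\mu}(x)\le(1+\eta)V(\mu)+\tfrac32\mu^2L_\mu(x).
\]

iv) For $z\in Z_{q\mu}$, part ii) gives $g_\mu(z)\le q^{-1}(1+\eta)V(\mu)\le(1+2\eta)V(\mu)$. By convexity, $(z+z_\mu)/2\in Z_\mu$.
\end{proof}

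\subsection{Location of the nearly optimal points}

The set $Z_\mu$ can be much longer than $\mu$. We show that it is thin in all directions but one. The first lemma is the Frequent Directions estimate \cite{Liberty,GP} in the form that we need.

\begin{Lemma}\label{sketch}
Given unit vectors $u_1,\dots,u_n$ and positive numbers $p_1,\dots,p_n$, one can compute in $O(n)$ operations a unit vector $v$ such that, for all $h\in H$,
\[
\Big(\sum_jp_j\Big)\dist(h,\R v)^2\le2\sum_jp_j\dist(h,\R u_j)^2 .
\]
\end{Lemma}
\begin{proof}
Start from $B_0=0$. At stage $j$, the operator $B_{j-1}+p_ju_j\otimes u_j$ has rank at most two. Let $\alpha_j\ge\beta_j$ be its nonzero eigenvalues, with $\beta_j=0$ if the rank is one, and let $v_j$ be a unit eigenvector for $\alpha_j$. Set $B_j=(\alpha_j-\beta_j)v_j\otimes v_j$, and finally $v=v_n$. Each stage is an eigenvalue problem of size at most two.

The part discarded at stage $j$ is a positive operator with trace $2\beta_j$ and norm $\beta_j$. Let $\|h\|=1$, and write $\beta=\sum_j\beta_j$, $\pi=\sum_jp_j$, $\delta=\dist(h,\R v)^2\le1$ and $\chi=\sum_jp_j\dist(h,\R u_j)^2$. Then
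\[
0\le(\pi-2\beta)\delta=\tr B_n-\ip{B_nh}h\le\chi-\beta .
\]
Therefore $\beta\le\chi$ and $\pi\delta\le\chi+\beta\le2\chi$.
\end{proof}

Given $x$ and $\mu$, we define a direction $v(x,\mu)$ as follows. Write $\rho_i=\rho_i(x)$ and $p_i=p_i(x)$. Find a weighted median $\bar\rho$ of the $\rho_i$, that is, a number with
\[
\sum_{\rho_i\le\bar\rho}p_i\ge\tfrac12,\qquad\sum_{\rho_i\ge\bar\rho}p_i\ge\tfrac12 .
\]
Let $u_i=(x-a_i)/\|x-a_i\|$, or any unit vector if $x=a_i$. Then $v(x,\mu)$ is the vector of Lemma \ref{sketch} for the pairs $(u_i,p_i)$ with $i\in I=\{i\mid\rho_i\ge\bar\rho\}$. With linear-time selection \cite{BFPRT}, this takes $O(m)$ operations. It uses no information about $C$.

\begin{Theorem}\label{thin}
If $x,z\in Z_\mu$ and $v=v(x,\mu)$, then $\dist(z-x,\R v)^2\le2\mu^2$.
\end{Theorem}
\begin{proof}
Put $h=z-x$, $d_i=\dist(h,\R u_i)$ and $\rho_i'=\rho_i(z)$. The vectors $P_i=(x-a_i,\mu)$ and $P_i'=(z-a_i,\mu)$ of $H\times\R$ have norms $\rho_i$ and $\rho_i'$. Their Gram determinant is
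\[
\Gamma_i=\rho_i^2\|h\|^2-\ip{x-a_i}h^2=\mu^2\|h\|^2+\|x-a_i\|^2d_i^2\ge\max\{\mu^2\|h\|^2,\rho_i^2d_i^2\}.
\]
We have
\[
\rho_i+\rho_i'-\|P_i+P_i'\|=\frac{2(\rho_i\rho_i'-\ip{P_i}{P_i'})}{\rho_i+\rho_i'+\|P_i+P_i'\|}\ge\frac{\Gamma_i}{2\rho_i\rho_i'(\rho_i+\rho_i')}.
\]
Multiply by $w_i$ and sum. The left side becomes $f_\mu(x)+f_\mu(z)-2f_\mu(\frac{x+z}2)$. This is at most $2\eta V(\mu)$, and hence at most $4\eta\mu^2L_\mu(x)$ by Lemma \ref{smooth} iii). Since $\rho_i'\le\rho_i+\|h\|$, we obtain
\begin{equation}\label{mid}
\sum_i\frac{p_i\Gamma_i}{(\rho_i+\|h\|)(2\rho_i+\|h\|)}\le8\eta\mu^2<\frac{\mu^2}{12}.
\end{equation}
If $\|h\|\ge\bar\rho$, each index with $\rho_i\le\bar\rho$ contributes at least $p_i\mu^2/6$, which contradicts \eqref{mid}. Thus $\|h\|<\bar\rho$, and each $i\in I$ contributes at least $p_id_i^2/6$. It follows that
\[
\sum_{i\in I}p_id_i^2\le\frac{\mu^2}2\le\mu^2\sum_{i\in I}p_i .
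\]
Lemma \ref{sketch} completes the proof.
\end{proof}

\section{Projected Weiszfeld's algorithm with bisection}

\subsection{Description}

Fix the constants $q=1-10^{-6}$ and $\tau=10^{-7}$.

\medskip
\noindent{\bf Algorithm.} Projected Weiszfeld's algorithm with bisection

\smallskip
\noindent Initialization: Take any $x_0\in C$. If $f(x_0)=0$, it is a solution. Otherwise set $\mu_0=\ell_0=101f(x_0)$ and $k=0$.

\smallskip
\noindent{\bf Step 1:} Compute $v=v(x_k,\mu_k)$. Set $s_\pm=\pm\ell_k$ and $\lambda_\pm=\pm\infty$.

\smallskip
\noindent{\bf Step 2:} Test the midpoint $s=(s_-+s_+)/2$ by computing
\[
y=x_k+sv,\qquad y^+=\Pi_C(T_{\mu_k}(y)),\qquad\lambda=\ip{y-y^+}v .
\]
If $\lambda\ge0$, replace $(s_+,\lambda_+)$ by $(s,\lambda)$. Otherwise replace $(s_-,\lambda_-)$ by $(s,\lambda)$. Put $\omega=s_+-s_-$. Repeat Step 2 until
\begin{equation}\label{stop}
\omega\min\{\omega,|\lambda_-|,|\lambda_+|\}\le\tau\mu_k^2 .
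\end{equation}

\noindent{\bf Step 3:} Among the points $y^+$ found in this iteration, let $x_{k+1}$ be one with the least value of $f_{\mu_k}$. Set
\[
\mu_{k+1}=q\mu_k,\qquad\ell_{k+1}=20\,\omega/\tau .
\]
Increase $k$ by one and return to Step 1.

\begin{Remark}\rm
Each test costs one projection and $O(m)$ operations. The width $\omega$ is halved by each test, so Step 2 terminates. The iterates $x_k$ are feasible, while the points $y$ need not be. We neither assume nor need that $\lambda$ is monotone in $s$.
\end{Remark}

\subsection{Convergence to the solution}

The first lemma concerns one step from an arbitrary point. Its proof starts from the usual majorization inequality, used for Weiszfeld's method in \cite{BS,Nguyen}. We then eliminate the factor $L_\mu(y)$, which is the source of the data dependence in that inequality.

\begin{Lemma}\label{step}
Let $y\in H$, $y^+=\Pi_C(T_\mu(y))$, $G=y-y^+$ and $z\in C$.
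\begin{enumerate}[i)]
\item If $\beta=1-g_\mu(z)/g_\mu(y^+)$ is nonnegative, then $\ip G{y-z}\ge(\|G\|^2+\beta\mu^2)/4$.
\item If $z\in Z_\mu$, then $\ip G{y-z}\ge(\|G\|^2-\mu^2)/4$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $L=L_\mu(y)$ and $d=\|G\|$. Summing the inequalities $\rho_i(y^+)\le(\rho_i(y^+)^2+\rho_i(y)^2)/(2\rho_i(y))$ with weights $w_i$ gives
\[
f_\mu(y^+)\le f_\mu(y)+\ip{\nabla f_\mu(y)}{y^+-y}+Ld^2/2 .
\]
By convexity and Remark \ref{proj}(a),
\[
f_\mu(y^+)-f_\mu(z)\le L\ip{y-T_\mu(y)}{y^+-z}+Ld^2/2\le L\ip G{y^+-z}+Ld^2/2 .
\]
Equivalently,
\begin{equation}\label{basic}
\ip G{y-z}\ge\frac{d^2}2+\frac{g_\mu(y^+)-g_\mu(z)}L .
\end{equation}
Each $\rho_i$ is $1$-Lipschitz and at least $\mu$. Therefore the ratio of $L$ and $L_\mu(y^+)$, in either order, is at most $1+d/\mu$.

i) Here $0\le\beta<1$. By Lemma \ref{smooth} i), the last term of \eqref{basic} is
\[
\frac{\beta g_\mu(y^+)}L\ge\frac{\beta\mu^2}{2(1+d/\mu)}\ge\frac\beta2(\mu^2-\mu d)\ge\frac{\beta\mu^2-d^2}4 .
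\]

ii) By i), we may assume $g_\mu(y^+)<g_\mu(z)$. Then $y^+\in Z_\mu$, and Lemma \ref{smooth} iii) gives
\[
\frac{g_\mu(z)-g_\mu(y^+)}L\le\frac{\eta V(\mu)}L\le2\eta(\mu^2+\mu d)\le\frac{\mu^2+d^2}4 .
\]
Substitute this in \eqref{basic}.
\end{proof}

The next lemma says that one iteration does two things. It follows the decrease of $\mu$, and it produces a valid bound for the next search interval.

\begin{Lemma}\label{bisect}
Suppose that
\begin{equation}\label{inv}
x_k\in Z_{\mu_k}\qquad\text{and}\qquad\ell_k\ge\max\{\diam Z_{\mu_k},\mu_k\}.
\end{equation}
Then \eqref{inv} also holds with $k+1$ in place of $k$.
\end{Lemma}
\begin{proof}
Write $x,\mu,\ell$ for $x_k,\mu_k,\ell_k$. Decompose each $z\in C$ as $z=x+\zeta v+h$ with $h\perp v$. For $z\in Z_\mu$ we have $|\zeta|\le\ell$, and $\|h\|^2\le2\mu^2$ by Theorem \ref{thin}.

At a tested point $s$, write $G=y-y^+=\lambda v+G'$ with $G'\perp v$. Then
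\[
\ip G{y-z}=\lambda(s-\zeta)-\ip{G'}h\le\lambda(s-\zeta)+\|G'\|^2/4+\|h\|^2 .
\]
The two parts of Lemma \ref{step} therefore give
\begin{align}
\lambda(s-\zeta)-\frac{\lambda^2}4+\|h\|^2&\ge\frac{\mu^2}4\Big(1-\frac{g_\mu(z)}{g_\mu(y^+)}\Big)&&\text{if }g_\mu(z)\le g_\mu(y^+),\label{cutA}\\
\lambda(\zeta-s)&\le\frac94\mu^2&&\text{if }z\in Z_\mu.\label{cutB}
\end{align}

\emph{The new iterate.} We claim that for each $\zeta\in[-\ell,\ell]$ some tested point satisfies
\begin{equation}\label{good}
\lambda(s-\zeta)-\lambda^2/4\le\tau\mu^2 .
\end{equation}
Consider the final interval $[s_-,s_+]$. If $\zeta>s_+$, then $s_+<\ell$, so $s_+$ has been tested and $\lambda_+(s_+-\zeta)\le0$. The case $\zeta<s_-$ is symmetric. If $\zeta\in[s_-,s_+]$, take the endpoint with the smaller $|\lambda|$, which is a tested one. The left side of \eqref{good} is then at most $|\lambda|\omega-\lambda^2/4\le\min\{|\lambda|\omega,\omega^2\}$, and \eqref{stop} proves the claim.

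Take $\alpha=1/2000$ and $z=x+\alpha(z_\mu-x)\in C$. For this point $|\zeta|\le\ell$ and $\|h\|^2\le2\alpha^2\mu^2$. By convexity,
\[
g_\mu(z)\le(1+\eta-\alpha\eta)V(\mu)=(1+\eta)(1-\alpha/101)V(\mu).
\]
At a tested point satisfying \eqref{good}, we have
\[
(1-4\tau-8\alpha^2)\,g_\mu(y^+)\le g_\mu(z).
\]
This follows from \eqref{cutA} if $g_\mu(z)\le g_\mu(y^+)$, and is trivial otherwise. Our constants satisfy
\[
q^2(1-4\tau-8\alpha^2)\ge1-4.4\cdot10^{-6}\ge1-\alpha/101 .
\]
Hence, by the choice of $x_{k+1}$ and Lemma \ref{smooth} ii),
\[
g_{q\mu}(x_{k+1})\le g_\mu(x_{k+1})\le(1+\eta)q^2V(\mu)\le(1+\eta)V(q\mu).
\]
Thus $x_{k+1}\in Z_{\mu_{k+1}}$.

\emph{The new interval.} Let $\omega$ be the final width. We show that
\begin{equation}\label{cert}
\max\{\diam Z_\mu,\mu\}\le10\,\omega/\tau .
\end{equation}
If only one test was made, then $\omega=\ell$, and \eqref{cert} follows from \eqref{inv}. Otherwise, consider the values of $s_\pm,\lambda_\pm$ before the last test. The width was $\omega'=2\omega$, and \eqref{stop} failed, so
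\[
\omega'>\sqrt\tau\,\mu,\qquad|\lambda_\pm|>\tau\mu^2/\omega' .
\]
Let $z\in Z_\mu$. If $s_+$ had been tested, \eqref{cutB} gives $\zeta\le s_++9\omega'/(4\tau)$. If not, then $s_+=\ell\ge\zeta$, and the same bound holds. In the same way $\zeta\ge s_--9\omega'/(4\tau)$. Consequently,
\[
\diam Z_\mu\le\omega'+\frac{9\omega'}{2\tau}+2\sqrt2\,\mu\le\Big(1+\frac9{2\tau}+\frac3{\sqrt\tau}\Big)\omega'\le\frac{5\omega'}\tau .
\]
Also $\mu<\omega'/\sqrt\tau\le5\omega'/\tau$. This proves \eqref{cert}. By Lemma \ref{smooth} iv), the number $\ell_{k+1}=20\,\omega/\tau$ is at least $\diam Z_{\mu_{k+1}}$ and at least $\mu_{k+1}$.
\end{proof}

\begin{Theorem}\label{main}
Let $C$ be any nonempty closed convex subset of a real Hilbert space, let the anchors and weights be arbitrary, and let $x_0\in C$ with $f(x_0)>0$. For every $k\ge0$:
\begin{enumerate}[i)]
\item $x_k\in C$ and $f(x_k)-f^*\le103\,q^kf(x_0)$.
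\item The first $k$ iterations use at most $29k$ projections and $O(mk)$ operations.
\item If the anchors are not collinear, then
\[
\|x_k-\bar x\|\le\delta_k+\sqrt{R\delta_k},\qquad\text{where }\delta_k=206\,R^2\sigma^{-2}q^kf(x_0).
\]
In particular, $x_k$ converges linearly in norm to the unique solution of {\rm(FTW)}.
\end{enumerate}
\end{Theorem}
\begin{proof}
We first verify \eqref{inv} for $k=0$. Write $\mu=\mu_0$. Since $\mu\le f_\mu\le f+\mu$, we have
\[
g_\mu(x_0)-V(\mu)\le f(x_0),\qquad V(\mu)\ge\mu-f^*\ge100f(x_0).
\]
Hence $x_0\in Z_\mu$. For $z\in Z_\mu$, Jensen's inequality gives
\[
\sqrt{\|z-\bar a\|^2+\mu^2}\le f_\mu(z)\le f^*+(1+\eta)\mu\le1.02\,\mu .
\]
So $\|z-\bar a\|\le\mu/4$, and $\diam Z_\mu\le\mu=\ell_0$. By Lemma \ref{bisect}, \eqref{inv} holds for all $k$.

i) We have $f(x_k)-f^*\le g_{\mu_k}(x_k)\le(1+\eta)\mu_k\le103\,q^kf(x_0)$.

ii) If iteration $j$ makes $n_j$ tests, its final width is $2^{1-n_j}\ell_j$. Thus $2^{n_j}=(40/\tau)\,\ell_j/\ell_{j+1}$. Since $\ell_0=\mu_0$ and $\ell_k\ge\mu_k=q^k\mu_0$,
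\[
\sum_{j<k}n_j=k\log_2\frac{40}\tau+\log_2\frac{\ell_0}{\ell_k}\le k\log_2\frac{40}{q\tau}\le29k .
\]
Each test and each direction costs $O(m)$ operations.

iii) By i) and Lemma \ref{growth}, $t=\|x_k-\bar x\|$ satisfies $t^2\le\delta_k(R+t)$. This implies the stated bound.
\end{proof}

\begin{Corollary}\label{rel}
For $0<\varepsilon\le1/2$, a point $x\in C$ with $f(x)\le(1+\varepsilon)f^*$ can be computed deterministically with $O(\log(1/\varepsilon))$ projections and $O(m\log(1/\varepsilon))$ operations. The implied constants are absolute.
\end{Corollary}
\begin{proof}
Start at $x_0=\Pi_C(\bar a)$. As $f$ is $1$-Lipschitz,
\[
f(x_0)\le f^*+\|x_0-\bar x\|\le f^*+\|\bar a-\bar x\|\le2f^* .
\]
If $f(x_0)>0$, apply Theorem \ref{main} with $k=\lceil10^6\ln(206/\varepsilon)\rceil$.
\end{proof}

\subsection{Optimality of the rate}

A \emph{method} now means a deterministic procedure that knows the anchors and weights, and has unlimited computing power. It is given one point of $C$. It obtains further information about $C$ only by asking for $\Pi_C(y)$ at points $y\in H$ that it chooses adaptively, and it must return a point of $C$.

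If all anchors coincide, one projection solves (FTW). We assume from now on that they do not all coincide and that $\dim H\ge3$. The lower bound rests on the fact that some level surface of $f$ has two different curvatures at a point. Near that point, no single query can lie close to all of the normal lines.

Where $f$ is differentiable with nonzero gradient, put $\nu(x)=\nabla f(x)/\|\nabla f(x)\|$. For $r>0$ define the convex sets
\begin{align*}
K(x,r)&=\{c\in H\mid\ip{\nu(x)}{c-x}\ge r\|c-x\|\},\\
D(x,r)&=\{x+h\mid\|h\|\le r,\ |\ip{\nu(x)}h|\le r^2\}.
\end{align*}

\begin{Lemma}\label{three}
There are a closed ball $U$, with centre $\hat x$ and radius $r_0\le1/2$, and constants $\Lambda\ge1$, $\kappa\in(0,1]$, $c_0>0$ with the following properties.
\begin{enumerate}[i)]
\item The mapping $\nu$ is defined and $\Lambda$-Lipschitz on $U$, and $\ip{\nabla f(z)}{\nu(x)}\ge c_0$ for $x,z\in U$.
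\item Let $0<r\le r_0$, $D(x,r)\subset U$ and $s=r/(8\Lambda)$. For every $y\in H$ there is a point $z$ with
\begin{equation}\label{zpos}
\|z-x\|\le2s,\qquad\ip{\nu(x)}{x-z}=2rs,
\end{equation}
for which $z-y$ is not of the form $tn$ with $t\ge0$, $\|n\|=1$ and $\|n-\nu(z)\|<\kappa s$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $a$ be an anchor farthest from $a_1$, and let $w$ be the total weight located at $a$. Every anchor $a_i\ne a$ satisfies $\ip{a-a_i}{a-a_1}>0$. Therefore
\[
b=\sum_{a_i\ne a}w_i\frac{a-a_i}{\|a-a_i\|}\ne0 .
\]
Choose a unit vector $u\perp b$. As $t\downarrow0$,
\[
\nabla f(a+tu)\to wu+b\ne0,\qquad t\,\nabla^2f(a+tu)\to w(\mathrm{Id}-u\otimes u),
\]
the latter in operator norm. The hyperplane $(wu+b)^\perp$ contains a unit vector orthogonal to $u$, because $\dim H\ge3$. It also contains a unit vector not orthogonal to $u$, because $wu+b$ is not parallel to $u$. So the limiting quadratic form is not constant on the unit sphere of this hyperplane. By continuity, for some small $t$ the point $\hat x=a+tu$ is not an anchor, has $\nabla f(\hat x)\neq0$, and admits unit vectors $\hat e_1,\hat e_2\perp\nu(\hat x)$ such that the numbers
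\[
k_j=\ip{\nu'(\hat x)\hat e_j}{\hat e_j}=\frac{\ip{\nabla^2f(\hat x)\hat e_j}{\hat e_j}}{\|\nabla f(\hat x)\|}
\]
satisfy $k_1>k_2\ge0$.

Put $\kappa=\min\{1,(k_1-k_2)/7\}$ and $c_0=\|\nabla f(\hat x)\|/2$. For $x$ near $\hat x$, let $e_j(x)$ be the normalized projection of $\hat e_j$ onto $\nu(x)^\perp$. Choose $r_0$ so small that i) holds for some $\Lambda\ge1$, that
\[
|\ip{\nu'(z)e_j(x)}{e_j(x)}-k_j|\le\kappa\qquad(x,z\in U,\ j=1,2),
\]
and that
\begin{equation}\label{gap}
(1-r_0)(k_1-3\kappa)>(1+r_0)(k_2+3\kappa).
\end{equation}

For ii), write $e_j=e_j(x)$ and consider $z_0=x-2rs\,\nu(x)$ and $z_j=z_0+se_j$ for $j=1,2$. These three points satisfy \eqref{zpos}, and so lie in $D(x,r)$. Suppose that all three have representations $z_j-y=t_jn_j$ of the excluded form. For $j=1,2$,
\[
se_j=(t_j-t_0)n_j+t_0(n_j-n_0),\qquad|t_j-t_0|\le s .
\]
Also $|\ip{n_j}{e_j}|\le\|n_j-\nu(x)\|\le\kappa s+2\Lambda s\le r_0$. Taking the inner product with $e_j$ and dividing by $s$ gives
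\[
|1-t_0k_j'|\le r_0,\qquad\text{where }k_j'=\ip{n_j-n_0}{e_j}/s .
\]
The number $k_j'$ is within $2\kappa$ of $\ip{\nu(z_j)-\nu(z_0)}{e_j}/s$, which is the mean of $\ip{\nu'(\cdot)e_j}{e_j}$ on $[z_0,z_j]$. Hence $|k_j'-k_j|\le3\kappa$. We obtain $t_0(k_2+3\kappa)\ge1-r_0$ and $t_0(k_1-3\kappa)\le1+r_0$, which contradicts \eqref{gap}.
\end{proof}

We shall answer the queries while keeping an inner and an outer approximation of $C$. Call $(P,O,x,r)$ \emph{admissible} if $P$ is the convex hull of a nonempty finite set, $O$ is closed and convex, $0<r\le r_0$, and
\[
P\subset O\cap K(x,r),\qquad D(x,r)\subset O\cap U .
\]

\begin{Lemma}\label{advers}
Put $\theta=\kappa/(1024\Lambda^2)$. For every admissible $(P,O,x,r)$ and every $y\in H$, there is an admissible $(P',O',x',\theta r)$ with $P\subset P'$ and
\[
O'=O\cap\{c\mid\ip{y-p}{c-p}\le0\},\qquad\text{where }p=\Pi_{P'}(y).
\]
\end{Lemma}
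\begin{proof}
Take $s$ and $z$ from Lemma \ref{three} ii), and set $P'=\co(P\cup\{z\})$. By \eqref{zpos},
\begin{equation}\label{zin}
\|z-x\|\le r/4,\qquad|\ip{\nu(x)}{z-x}|\le r^2/4,\qquad\|\nu(z)-\nu(x)\|\le r/4 .
\end{equation}
In particular $z\in D(x,r)$. So $P'\subset O$, and Remark \ref{proj}(a) gives $P'\subset O'$. By \eqref{zpos} again, $\ip{\nu(x)}{x-z}\ge r\|x-z\|$. Adding the inequality that defines $K(x,r)$ gives $\ip{\nu(x)}{c-z}\ge r\|c-z\|$ for $c\in P$. With \eqref{zin}, this yields
\begin{equation}\label{cone}
P'\subset K(z,r/2).
\end{equation}

Let $n=(p-y)/\|p-y\|$ if $p\ne y$, and $n=-\nu(z)$ if $p=y$. Since $z\in P'$, in both cases
\begin{equation}\label{half}
O\cap\{c\mid\ip n{c-z}\ge0\}\subset O' .
\end{equation}
We claim that $\|n-\nu(z)\|\ge\kappa s$. Suppose not. Then $p\ne y$, and \eqref{cone} shows that $\ip n{c-z}>0$ for all $c\in P'\setminus\{z\}$, because $\kappa s<r/2$. But $\ip n{p-z}\le0$, so $p=z$. Then $z-y=\|p-y\|\,n$, contrary to the choice of $z$.

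Put $\gamma=\kappa s/8\le r/64$. Write $n=\alpha\nu(z)+\beta e$, where $e\perp\nu(z)$ is a unit vector and $\beta\ge0$. The vector $d=e-\gamma\nu(z)$ satisfies $\|d\|\le2$ and
\begin{equation}\label{dir}
\ip nd=\beta-\alpha\gamma\ge\beta/2+\gamma .
\end{equation}
Indeed, if $\alpha\ge0$, then $(8\gamma)^2\le2(1-\alpha)\le2\beta^2$, so $\beta\ge4\gamma$. If $\alpha<0$, use $\gamma\le1/2$ and $\beta+|\alpha|\ge1$.

Set $t=\gamma/(8\Lambda)$, $x'=z+td$ and $r'=t/2=\theta r$. Then $x'\in D(x,r)$ by \eqref{zin} and the bounds $\|td\|\le2t$, $|\ip{\nu(x)}{td}|\le t\gamma+tr/2$. Therefore $\|\nu(x')-\nu(z)\|\le\gamma/4$. Moreover,
\[
\ip{\nu(z)}{z-x'}=t\gamma\ge(\gamma/2)\|z-x'\| .
\]
Together with \eqref{cone}, this gives $\ip{\nu(z)}{c-x'}\ge(\gamma/2)\|c-x'\|$ for $c\in P'$. Hence $P'\subset K(x',\gamma/4)\subset K(x',r')$.

Finally, let $x'+h\in D(x',r')$, and write this point as $z+\xi$ with $\xi=td+h$. We have $|\ip{\nu(z)}h|\le(r')^2+\gamma r'/4\le\gamma r'$. By \eqref{dir},
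\[
\ip n\xi\ge t(\beta/2+\gamma)-\beta r'-\gamma r'\ge0 .
\]
Also $\|\xi\|\le3t\le r/4$ and $|\ip{\nu(x)}\xi|\le2t\gamma+3tr/4\le r^2/4$. By \eqref{zin}, $z+\xi\in D(x,r)\subset O\cap U$. Now \eqref{half} gives $D(x',r')\subset O'\cap U$.
\end{proof}

\begin{Theorem}\label{lower}
Let $\dim H\ge3$, and fix positive weights and anchors that do not all coincide. There are $c>0$, $\theta\in(0,1)$ and $\hat x\in H$, depending only on these data, with the following property. For every $N$ and every method that makes at most $N$ projections, there is a polytope $C\ni\hat x$ on which the method, given $\hat x$, returns a point $\tilde x$ with
\[
f(\tilde x)\ge(1+c\,\theta^{2N})f^* .
\]
\end{Theorem}
\begin{proof}
Start from the admissible quadruple $(\{\hat x\},H,\hat x,r_0)$. Answer each query $y$ by the point $p$ of Lemma \ref{advers}, and pass to the new quadruple. At the end we have an admissible $(P,O,x,r)$ with $r\ge\theta^Nr_0$. The set $P$ contains $\hat x$ and all the answers. By Remark \ref{proj}(a), the answers are the true projections for every closed convex set between $P$ and $O$. The method therefore returns the same point $\tilde x$ for all of these sets.

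One such set is $P$ itself, so $\tilde x\in P\subset K(x,r)$. By convexity, $f(\tilde x)\ge f(x)$. Another is $C=\co(P\cup\{z\})$, where $z=x-r^2\nu(x)\in D(x,r)\subset O$. For this set, Lemma \ref{three} i) gives
\[
f(\tilde x)-f^*\ge f(x)-f(z)\ge\ip{\nabla f(z)}{x-z}\ge c_0r^2\ge c_0r_0^2\theta^{2N}.
\]
Since $f^*\le f(\hat x)$, we may take $c=c_0r_0^2/f(\hat x)$.
\end{proof}

\begin{Corollary}
Under the assumptions of Theorem \ref{lower}, the least number of projections with which a method can guarantee $f(\tilde x)\le(1+\varepsilon)f^*$ for every nonempty closed convex set $C$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{Corollary}
\begin{proof}
Combine Corollary \ref{rel} and Theorem \ref{lower}.
\end{proof}

We close with the limits of these results. They assume exact arithmetic and exact projections. The value $q=1-10^{-6}$ was chosen to keep the proofs short, and it is too close to $1$ for practical computation. The lower bound is proved for deterministic methods in dimension at least three. Its constants depend on the anchors and weights, whereas those of the upper bound do not.

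\end{document}
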